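\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Recovering a dissipative model of learning from one trajectory:\\
a short fixed-point proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner's mastery grows with practice and fades without it. Kostanian and Beklaryan describe this
by a system of ordinary differential equations. For two concepts, they prove that its parameters can
be reconstructed whenever the schedule includes rest and isolated, non-constant practice of each
concept.

We prove their theorem in two short steps, with no auxiliary lemma. If $\alpha$ is an unknown gain
and $a$ a practice intensity, then $e^{-\alpha a}$ is a fixed point of a strictly convex map
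$T(y)=1-q+qy^r$, where $q$ and $r$ are read from the data. The number $1$ is also a fixed point, and
convexity leaves no room for a third. Iterating $T$ from $0$ therefore returns $e^{-\alpha a}$. This
gives uniqueness and an explicit reconstruction together, and the argument is the same for any
number of concepts.
\end{abstract}

\begin{keyword}
structural identifiability \sep learning dynamics \sep convexity \sep fixed points
\end{keyword}

\end{frontmatter}

%% =====================================================================
\section{Introduction}
%% =====================================================================

What a learner knows at a given moment reflects several processes at once. Practice raises mastery,
its benefit spreads to related concepts, and forgetting works against both. A mechanistic model
assigns parameters to each process, and these are informative only if observation can tell them
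apart.

Kostanian and Beklaryan \cite{KB} study this question for a dissipative differential model. Their
Theorem~1 states that, with two concepts and a suitable schedule, the trajectory determines all
eight parameters and gives an expression for each. The main difficulty is to separate the amplitude
$A$ from the gain $\alpha$ in a response $A(1-e^{-\alpha p})$ seen at two intensities $a<b$. They do
this by analysing the quotient
\[
\tilde H_r(v)=\frac{1-e^{-rv}}{1-e^{-v}},\qquad r=b/a .
\]
They differentiate it, settle the sign by differentiating an auxiliary function, compute its two
limits, and express $\alpha$ through its inverse.

This calculation can be avoided. In the variable $x=e^{-\alpha a}$ the two responses are $A(1-x)$ and
$A(1-x^r)$. If their ratio is $q$, then
\[
x=1-q+qx^r .
\]
The left side is a line and the right side is strictly convex, so they meet at most twice. One
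meeting point is $1$, and the other is the number we want.

\paragraph{Contributions}
\begin{enumerate}
\item A two-step proof of \cite[Theorem~1]{KB} from a single trajectory and arbitrary intensities
$a<b$, valid for any number of concepts (Section~\ref{sec:thm}).
\item An explicit expression for the gain, delivered by the same argument, in place of the
unevaluated inverse $\tilde H_r^{-1}$ (Sections~\ref{sec:thm} and \ref{sec:cons}).
\end{enumerate}

Section~\ref{sec:related} identifies the sources of the ideas, and Section~\ref{sec:model} recalls
the model. The theorem and its proof are in Section~\ref{sec:ident}.
Section~\ref{sec:discussion} compares the two proofs.

%% =====================================================================
\section{Related work}\label{sec:related}
%% =====================================================================

\subsection{Identifiability of knowledge dynamics}

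Structural identifiability goes back to Bellman and {\AA}str\"om \cite{BA}. The model, the excitation
conditions and the two-concept theorem are due to Kostanian and Beklaryan \cite{KB}. We keep three
ideas from their proof: reading the forgetting rates at rest, solving the equation for its
acquisition rate, and cancelling the amplitude by a ratio.

The case of more than two concepts is stated as a conjecture in \cite[Section~4.5]{KB}. However,
Section~8 of that paper reports a companion analysis that obtains identifiability for any number of
concepts from an exact discretisation. We know that analysis only through this report. We therefore
claim no priority for the extension, and our comparison is with the proof printed in \cite{KB}.

\subsection{Convex fixed-point equations}

The fixed-point argument is borrowed from branching processes. It is the classical way to find the
extinction probability of a Galton--Watson process, by iterating a convex generating function from
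$0$ \cite[Chapter~I]{Harris}. For integer $r$, our map $T$ is the generating function of a family
with $r$ children with probability $q$ and none otherwise. Our contribution is to notice that this
argument solves the present inverse problem. We give it in full, and no probability is needed.

Counting intersections is also a known route to identifiability: Marsh \emph{et al.}
\cite[Appendix~A.5]{Marsh} do so with Rolle's theorem for a model of enzyme kinetics. The series in
Section~\ref{sec:cons}, which the proof does not use, is Lambert's solution of a trinomial equation;
see \cite[Section~5.4]{GKP} and \cite[Section~3.3]{Gessel}.

%% =====================================================================
\section{The model}\label{sec:model}
%% =====================================================================

There are $K\ge1$ concepts. Concept $i$ has mastery $k_i(t)$ and is practised with intensity
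$p_i(t)\ge0$. The deterministic model of \cite{KB} is
\begin{equation}
\dot k_i=u_i\,(1-k_i)-\Lambda_i k_i,
\qquad
u_i(t):=\sum_{j=1}^K A_{ij}\bigl(1-e^{-\alpha_j p_j(t)}\bigr),
\qquad k_i(0)\in(0,1).
\label{eq:model}
\end{equation}
The unknown $\theta=(\bm A,\bm\alpha,\bm\Lambda)$ consists of the transfer matrix, the gains and the
forgetting rates. It ranges over the set $\Theta$ defined by
\[
\Lambda_i\ge0,\qquad \alpha_j>0,\qquad A_{ij}\ge0,\qquad\text{no column of $\bm A$ is zero}.
\]
For $K=2$ this contains all eight-tuples of positive parameters. The non-negative tuples left out
cannot be identified by any argument: if either $\alpha_j$ or column $j$ vanishes, the other
disappears from \eqref{eq:model}.

We take schedules to be right-continuous, and the dot denotes the right derivative. Equation
\eqref{eq:model} is linear in $k_i$ with bounded coefficients, so it has a unique locally Lipschitz
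solution, which satisfies it at every $t\ge0$. This covers continuous and piecewise-constant
schedules, since the value assigned at a jump does not affect the trajectory.

%% =====================================================================
\section{Structural identifiability}\label{sec:ident}
%% =====================================================================

\subsection{Setting and definition}

As in \cite{KB}, both $\bm p(\cdot)$ and $\bm k(\cdot)$ are observed without noise.

\begin{definition}
The model is \emph{structurally identifiable} if two elements of $\Theta$ must be equal whenever
they generate the same trajectory for each admissible schedule and each initial state.
\end{definition}

We shall use only one schedule and one initial state, and we do not get to choose either.

\subsection{Excitation conditions}

The conditions of \cite{KB}, written for $K$ concepts, ask for the following intervals of positive
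length.
\begin{itemize}
\item \textbf{(R)} An interval $I_R$ on which $\bm p=\bm 0$.
\item \textbf{(S$j$)} An interval $I_j$ on which $p_j$ is positive and non-constant, while all other
components of $\bm p$ vanish.
\end{itemize}

\subsection{The identifiability theorem}\label{sec:thm}

\begin{theorem}[Structural identifiability, any $K$, constructive]\label{thm:main}
Let $\theta\in\Theta$, and let the schedule satisfy (R) and (S$j$) for $j=1,\dots,K$. For any
$t_0\in I_R$,
\begin{equation}
\Lambda_i=-\frac{\dot k_i(t_0)}{k_i(t_0)},
\qquad
u_i(t)=\frac{\dot k_i(t)+\Lambda_i k_i(t)}{1-k_i(t)} .
\label{eq:rates}
\end{equation}
For each $j$, take any $t_a,t_b\in I_j$ with $a:=p_j(t_a)<b:=p_j(t_b)$, and set
\begin{equation}
r:=\frac ba,
\qquad
q:=\frac{\sum_i u_i(t_a)}{\sum_i u_i(t_b)},
\qquad
T(y):=1-q+qy^r .
\label{eq:T}
\end{equation}
Then $T$ has exactly one fixed point $x$ in $[0,1)$, this point is the limit of
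$0,\,T(0),\,T(T(0)),\dots$, and
\begin{equation}
\alpha_j=-\frac{\log x}{a},
\qquad
A_{ij}=\frac{u_i(t_a)}{1-x}\quad(i=1,\dots,K).
\label{eq:column}
\end{equation}
In particular, one trajectory determines $\theta$, and the model is structurally identifiable.
\end{theorem}

\begin{proof}
\emph{Step 1 (the rates).} With $E(t):=\exp\int_0^t(u_i+\Lambda_i)\,ds$, equation \eqref{eq:model}
gives
\[
(Ek_i)'=Eu_i\ge0,
\qquad
\bigl(E(1-k_i)\bigr)'=E\Lambda_i\ge0 .
\]
So $k_i$ and $1-k_i$ stay positive, and we may divide by them. Solving \eqref{eq:model} for
$\Lambda_i$ at $t_0$, where $u_i=0$, and then for $u_i(t)$, gives \eqref{eq:rates}.

\emph{Step 2 (the fixed point).} Put $x:=e^{-\alpha_j a}\in(0,1)$. Only concept $j$ is practised on
$I_j$, so for every $i$,
\[
u_i(t_a)=A_{ij}(1-x),
\qquad
u_i(t_b)=A_{ij}(1-x^r).
\]
Thus \eqref{eq:column} holds for this $x$. Since column $j$ is non-zero, summing over $i$ gives
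$q=(1-x)/(1-x^r)\in(0,1)$, that is, $T(x)=x$. Also $T(1)=1$. There is no third fixed point in
$[0,1]$, because $r>1$ makes $T$ strictly convex, and a line meets a strictly convex graph at most
twice. Finally, $T$ is increasing and $T(0)>0$, so the iterates of $0$ increase and stay below $x$.
By continuity their limit is a fixed point, so it is $x$.

Formulas \eqref{eq:rates}--\eqref{eq:column} now express every component of $\theta$ through the
observed $\bm k$ and $\bm p$.
\end{proof}

The case $K=2$ is Theorem~1 of \cite{KB}. Nothing below is needed for its proof.

\subsection{Consequences}\label{sec:cons}

\paragraph{Constructivity} For $y=e^{-v}$ with $v>0$, the equation $T(y)=y$ reads
$\tilde H_r(v)=1/q$. Theorem~\ref{thm:main} therefore contains the expression
$\alpha_j=a^{-1}\tilde H_r^{-1}(1/q)$, which is the closed form meant in \cite{KB}. It also evaluates
that expression, as a continued power:
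\[
\alpha_j=-\frac1a\log\Bigl(1-q+q\bigl(1-q+q(1-q+\cdots)^r\bigr)^r\Bigr).
\]
For a reader who prefers a series, \ref{app:series} shows that
\begin{equation}
x=\sum_{n\ge0}\frac{1}{rn+1}\binom{rn+1}{n}\,q^n(1-q)^{(r-1)n+1}.
\label{eq:series}
\end{equation}

When $b=2a$, we simply have $x=1/q-1$. For general $r$ there is no formula in radicals. Indeed,
$r=6$ and $q=1/2$ make $1/x$ a root of $X^5-X^4-X^3-X^2-X-1$, whose Galois group over $\mathbb Q$ is
$S_5$ \cite{Martin}.

\paragraph{Scope} Right-continuity serves only to make \eqref{eq:model} hold at the $2K+1$ instants
used in the reconstruction. For a merely measurable schedule, the equation holds at every point of
approximate continuity of $\bm p$, and hence almost everywhere. Choosing the instants among these
points, the same proof applies, provided ``non-constant'' means ``not almost everywhere constant''.
This proviso is necessary, because the trajectory does not register changes of $\bm p$ on a null set.

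%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{What has been simplified} The proof in \cite{KB} is elementary, but it comprises two
lemmas, four steps and an appendix. Table~\ref{tab:compare} shows what replaces each part. The main
saving is the study of $\tilde H_r$. Its derivative, limits and range are never computed, and the
only fact about the response needed for uniqueness is that $y^r$ is strictly convex.

\begin{table}[h]
\centering\small
\caption{The two proofs, task by task. Lemma, step and appendix labels refer to \cite{KB}.}
\label{tab:compare}
\begin{tabular}{p{0.2\textwidth}p{0.39\textwidth}p{0.3\textwidth}}
\toprule
Task & Proof in \cite{KB} & Present proof \\
\midrule
Non-zero denominators & Solution on each constant piece, then induction (Lemma~1)
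 & One integrating factor \\
\addlinespace
Uniqueness of the gain & Derivative of a quotient, then of an auxiliary function (Lemma~2)
 & A line meets a strictly convex graph at most twice \\
\addlinespace
Existence of the inverse & Two limits and a range check (Lemma~2, Appendix~A)
 & No inverse is used \\
\addlinespace
Value of the gain & $\tilde H_r^{-1}$, left unevaluated
 & Iteration of $T$ from $0$ \\
\addlinespace
Transfer matrix & Diagonal and off-diagonal entries in turn (Steps~2--4)
 & One formula for all entries \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations} Like the theorem it reproves, Theorem~\ref{thm:main} assumes that the state
is observed exactly. It says nothing about recovery from sparse binary responses. The robustness
estimate, numerical schemes and empirical findings of \cite{KB} are separate results, which we have
not revisited.

%% =====================================================================
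\section{Conclusion}
%% =====================================================================

Rest reveals the forgetting rates, and with them the acquisition rates. Two intensities of isolated
practice then define a convex map with a single fixed point below $1$. That point gives the gain and
the entire corresponding column of the transfer matrix, however many concepts there are.

%% =====================================================================
\appendix
\section{The series form of the fixed point}\label{app:series}
%% =====================================================================

This appendix proves the optional formula \eqref{eq:series}. We use one classical identity
\cite[Section~5.4]{GKP}: for real $r>1$, the formal power series
\[
B(z):=\sum_{n\ge0}\frac{1}{rn+1}\binom{rn+1}{n}z^n
\qquad\text{satisfies}\qquad B=1+zB^r .
\]
The coefficients are positive, and Stirling's formula gives the radius of convergence
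$R=(r-1)^{r-1}/r^r$. On $[0,R)$ we have $B\ge1$, so both sides of the identity are real-analytic
there, and it holds throughout. The value $B(z)=r/(r-1)$ would force $z=R$. Since $B(0)=1$,
continuity gives $B<r/(r-1)$ on $[0,R)$.

The chord of $T$ between $x$ and $1$ has slope $1$, so strict convexity gives $qr=T'(1)>1$. The
function $s(1-s)^{r-1}$ on $[0,1]$ attains its maximum $R$ only at $s=1/r$. Hence
$z:=q(1-q)^{r-1}<R$. The positive number $y:=(1-q)B(z)$ then satisfies
\[
y=1-q+qy^r,
\qquad
y<(1-q)\,\frac{r}{r-1}<1 .
\]
By Theorem~\ref{thm:main}, $y=x$, which is \eqref{eq:series}. \qed

%% =====================================================================
\end{document}
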